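# Lower Bounds for Exact Conditional-Cost Planning with Dead-Ends: From One Safety Threshold to the Whole Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Safety-constrained Conditional-Cost stochastic shortest path problem (SCC-SSP), a planner minimizes the mean cost of successful trajectories subject to a lower bound on the success probability. Roche, Watanabe, and Chanel solve it by repeated backward inductions, each linear in a cost budget $B$, and draw the Pareto front by varying the safety threshold. We study how far exact methods can improve on this.

First, the dependence on $B$ cannot be made substantially sublinear. On unit-cost MDPs of size $O(\log B)$ with a fixed number of states and actions, no deterministic multitape Turing machine finds an optimal first action in time $O(B/\log^2 B)$, at any feasible threshold. No complexity assumption is needed. Second, the exponent is tight for the Lagrangian subproblem and for the highest feasible threshold. With unary costs and an $O(B)$-bit multiplier, we solve both exactly in time $B^{1+\delta}$ times a polynomial in the model size, for every $\delta>0$. Third, deciding whether the removal of one action changes the Pareto front is NP-complete for a unary budget, NEXPTIME-complete for a binary budget, and undecidable without a budget, even with unit costs.

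## 1 Introduction

Goal-oriented Markov Decision Processes (MDPs) model agents that must reach a target under uncertainty. When dead-ends are unavoidable, a policy has to be judged both by how often it succeeds and by how much its successes cost. The operator of a delivery fleet, for instance, may demand a minimum arrival rate and then want the arriving vehicles to be fast.

Roche, Watanabe, and Chanel (2026) formalize this requirement as SCC-SSP. For integer costs and a budget $B$, they record the accumulated cost in the state and reduce the problem to a sequence of backward inductions. Sweeping the safety threshold then displays the trade-off between safety and cost.

Two improvements would be desirable. The first is to avoid the linear growth in $B$, for which the authors suggest forward search. The second is to reason about all thresholds at once. An operator who considers closing a route wants to know whether it is useful at *any* safety level, and sampling thresholds does not settle that.

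Both improvements meet the same obstacle. A fixed unit-cost MDP can simulate one step of a Turing machine with a constant amount of budget, and the Lagrange multiplier can supply the machine's nondeterministic choices. We make four contributions:

- We construct this simulation (Section 3).
- We deduce an unconditional, nearly linear lower bound in $B$ for exact optimization on multitape Turing machines (Section 4).
- For unary costs, we match its exponent for the Lagrangian subproblem and for the highest feasible threshold. Ordinary backward induction in exact arithmetic takes quadratically many bit operations (Section 4).
- We show that exact comparison of Pareto fronts is NP-complete, NEXPTIME-complete or undecidable, according to whether the budget is unary, binary or absent (Section 5).

## 2 Background and Related Work

### Definitions

A goal-oriented MDP $M$ has finitely many states and actions, rational transition probabilities $T(s,a,s')$, positive integer costs, an initial state $s_0$ and a cost-free absorbing goal $g$. Its bit size is $|M|$. Policies may be randomized and history-dependent.

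Given a budget $B\in\mathbb N\cup\{\infty\}$, a trajectory *succeeds* if it reaches $g$ with total cost $C\le B$. For a policy $\pi$, let $P^\pi$ be its success probability and let $V^\pi=\mathbb E^\pi[C\,\mathbf 1_{\rm succ}]$. The SCC-SSP optimum at threshold $p\in(0,1]$ is

$$E_M(p)=\inf\{V^\pi/P^\pi : P^\pi\ge p\},$$

with $\inf\emptyset=\infty$. We call the function $E_M$ the *Pareto front*.

For finite $B$, this is the problem that Roche, Watanabe, and Chanel solve on their augmented MDP $M_B^+$, where exceeding the budget is a failure. They show that the achievable pairs $(P^\pi,V^\pi)$ form a polygon, the convex hull of the pairs of deterministic cost-dependent policies. At the highest feasible threshold, the problem is the budgeted form of S3P (Teichteil-Königsbuch 2012).

Up to sign, their inner layer solves the *Lagrangian subproblem*

$$F_M(\Lambda)=\sup_\pi\,(\Lambda P^\pi-V^\pi).$$

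Suppose that all costs are 1 and $B$ is finite, and put $\xi=\Lambda-B$. The optimal value $f_s(t)$ at state $s$ with $t$ units of budget left satisfies

$$f_g(t)=t+\xi,\qquad f_s(0)=0,\qquad f_s(t+1)=\max_a\sum_{s'}T(s,a,s')f_{s'}(t)\quad(s\ne g),\tag{1}$$

and $F_M(\Lambda)=f_{s_0}(B)$. Standard convexity arguments link multipliers to thresholds.

**Proposition 1 (Thresholds and multipliers).** *Let $M$ and $M'$ have the same budget.*

*(a) If $B$ is finite and $p$ is feasible, there is a $\Lambda$ such that every policy optimal at $p$ attains $F_M(\Lambda)$.*

*(b) If $F_M(\Lambda)>F_{M'}(\Lambda)\ge0$ for some $\Lambda$, then $E_M(p)<E_{M'}(p)$ for some $p$.*

*(c) If both sets of achievable pairs are compact and $F_M=F_{M'}$, then $E_M=E_{M'}$.*

*Proof.* (a) Put $\lambda=E_M(p)$. Optimal pairs maximize $\lambda P-V$ over the polygon subject to $P\ge p$. By linear programming duality, there is a $\mu\ge0$ such that they all maximize $(\lambda+\mu)P-V$ over the whole polygon.

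(b) Choose a pair $(P,V)$ of $M$ with $\Lambda P-V>F_{M'}(\Lambda)$. Then $P>0$. Every pair $(P',V')$ of $M'$ with $P'\ge P$ satisfies

$$V'/P'\ \ge\ \Lambda-F_{M'}(\Lambda)/P'\ \ge\ \Lambda-F_{M'}(\Lambda)/P\ >\ V/P .$$

Take $p=P$.

(c) The achievable set is convex, since policies can be mixed. By separation, the points on or vertically above it are exactly those with $\Lambda P-V\le F_M(\Lambda)$ for all $\Lambda$. These points determine $E_M$. □

### Related Work

**Conditional Expectations.** Baier et al. (2017) show that the threshold problem for maximal conditional expected reward, with non-negative rewards, is PSPACE-hard and solvable in exponential time. With weights of both signs it is Positivity-hard (Piribauer and Baier 2024). These results concern a single optimum. Our undecidability result concerns the front and needs only unit costs.

**Budgets and Horizons.** Haase and Kiefer (2015) prove EXPTIME-completeness for probability thresholds on accumulated cost. The closest work to Section 4 is that of Balaji et al. (2019). They prove that finding an optimal first action for a binary horizon is EXPTIME-complete, by embedding programs over $\{\max,+,-\}$ in value iteration. We follow this plan, including the representation of signed quantities relative to an offset. Our simulation uses a fixed number of states and has linear overhead, and together with our algorithm it determines the exponent of the horizon. Deriving explicit exponents from hierarchy theorems is a classical method (Adachi, Iwata, and Kasai 1984).

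**Pareto Fronts.** For multiple reachability objectives, Etessami et al. (2008) describe the front by a linear program and show that it can have superpolynomially many vertices. Such fronts are computable polyhedra, so comparing them is decidable.

**Iterated Networks.** Our stack encoding is due to Siegelmann and Sontag (1995). Bournez, Cohen, and Wurm (2026) show that verification of iterated ReLU networks ranges from NP to undecidable as the time bound varies. They use a continuous certificate of input validity, and our guard register has the same purpose. An MDP has no free input, so the additional step here is to obtain one from the safety threshold.

**Exact Arithmetic.** Our algorithm combines the sign-preserving rounding of Frank and Tardos (1987), fast lattice reduction (Neumaier and Stehlé 2016), and the recursion pattern of fast gcd algorithms (Schönhage 1971).

## 3 Simulating Machines with SCC-SSP

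### From Networks to MDPs

**Definition 1 (Network).** *A network is a recurrence in $\mathbb R^d$ with a scalar input $u(t)$, finite nonempty sets $A_i$ and rational weights $\theta_{aj}$:*

$$y(0)=0,\qquad y_i(t+1)=\max_{a\in A_i}\Big(\theta_{a0}\,u(t)+\sum_{j=1}^d\theta_{aj}\,y_j(t)\Big).$$

*One coordinate, called* out*, is its output.*

We turn a network into a unit-cost MDP. It has $N=d+5$ *main states*: the coordinates $1,\dots,d$, a reference state $o$, two delay states $z_1,z_2$, the goal $g$ and an absorbing dead-end $\bot$.

Let $e_s$ be the point mass at $s$, and let $\nu$ be the uniform distribution on the main states. Choose an integer $W\ge1$ with $\sum_{j=0}^d|\theta_{aj}|\le W$ for all $a$, and put $\varepsilon=1/(4NW)$. The transitions are as follows.

- State $z_2$ moves to $z_1$, and $z_1$ moves to $g$.
- State $o$ moves according to $\nu$.
- State $i$ has action set $A_i$, and action $a$ has the distribution

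$$\nu+\varepsilon\,\theta_{a0}(e_g-2e_{z_1}+e_{z_2})+\varepsilon\sum_{j=1}^d\theta_{aj}(e_j-e_o).\tag{2}$$

The entries of (2) sum to 1, and each is at least $1/N-2\varepsilon W=1/(2N)$.

Finally, we add an initial state $s_0$ with two deterministic actions: $a_{\rm yes}$ leads to out, and $a_{\rm no}$ leads to $o$. Write

$$\Delta(t,\xi)=f_{\rm out}(t)-f_o(t).$$

In the Lagrangian subproblem, the advantage of $a_{\rm yes}$ over $a_{\rm no}$ is $\Delta(B-1,\Lambda-B)$.

**Proposition 2 (Embedding).** *Fix $\xi\in\mathbb R$ and put $\alpha=\xi$ and $\beta=(1-\xi)/\varepsilon$. Run the network with $u(0)=\alpha$, $u(1)=\beta$ and $u(t)=0$ for $t\ge2$. Then $f_i(t)-f_o(t)=\varepsilon^t y_i(t)$ for all $i$ and $t$.*

*Proof.* By (1), the quantity $f_g(t)-2f_{z_1}(t)+f_{z_2}(t)$ equals $\xi$ at $t=0$ and $1-\xi$ at $t=1$. For $t\ge2$ it equals

$$(t+\xi)-2(t-1+\xi)+(t-2+\xi)=0.$$

It is therefore $\varepsilon^tu(t)$ for all $t$. The contribution of $\nu$ cancels between $i$ and $o$, so

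$$f_i(t+1)-f_o(t+1)=\varepsilon\max_{a\in A_i}\Big(\theta_{a0}\,\varepsilon^tu(t)+\sum_j\theta_{aj}\big(f_j(t)-f_o(t)\big)\Big).$$

The claim holds at $t=0$ and follows by induction. □

### From Machines to Networks

A *stack machine* has a finite control and a fixed number of binary stacks, the first of which initially holds the input word. At each step it reads the top of every stack (0, 1 or empty) and one *choice bit*. It then changes its control state and, on each stack, pushes a symbol, pops an existing symbol or does nothing. Its accepting state is absorbing. It *accepts within $k$ steps* if some $k$ choice bits lead to that state, and it is *deterministic* if it ignores the choice bits.

With two stacks per tape, these machines simulate deterministic and nondeterministic multitape Turing machines with constant-factor overhead.

**Proposition 3 (Simulation).** *Fix a stack machine $U$. There is a constant $\ell$ such that, from a word $w$, one can build in polynomial time two MDPs $M_w^{\rm det}$ and $M_w^{\rm nd}$ of the form above. They have size $O(|w|+1)$, and their states and actions do not depend on $w$. With $t_k=(k+1)\ell+1$, the following holds for $k\ge1$.*

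*(a) Suppose that $U$ is deterministic. In $M_w^{\rm det}$, for every real $\xi$, the number $\Delta(t_k,\xi)$ is positive if $U$ accepts $w$ within $k$ steps, and negative otherwise.*

*(b) In $M_w^{\rm nd}$, if $U$ accepts $w$ within $k$ steps, then $\Delta(t_k,\xi)>0$ for some $\xi\in(0,1)$.*

*(c) In $M_w^{\rm nd}$, if $\Delta(t,\xi)>0$ for some $t\ge0$ and real $\xi$, then $t=t_k$ for a $k\ge1$ such that $U$ accepts $w$ within $k$ steps.*

*Proof.* **Encoding one step.** Encode a stack $b_1\dots b_n$, top first, as

$$\langle b_1\dots b_n\rangle=\sum_{j=1}^n(2b_j+1)4^{-j}.$$

The code $r$ is $0$ for an empty stack, lies in $[\frac14,\frac12)$ if the top is 0, and lies in $[\frac34,1)$ if the top is 1. Let ${\rm sat}(r)=\min(1,\max(0,r))$. The indicators of these three cases are

$$1-{\rm sat}(4r),\qquad {\rm sat}(4r)-{\rm sat}(4r-2),\qquad {\rm sat}(4r-2).$$

Pushing $b$ gives $(r+2b+1)/4$, and popping $b$ gives $4r-2b-1$. Encode the control state by one 0/1 register per state, and call the register of the accepting state acc.

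Add three registers: $x$ holds the choice bits, $\gamma$ is a guard, and out is the output. They start at $x_0$, $1$ and $-1$. The current choice bit is $b={\rm sat}(4x-2)$, with indicators $1-b$ and $b$.

For each combination $\sigma$ of control state, stack tops and choice bit, let $\chi_\sigma$ be the minimum of the corresponding indicators. Update each stack or control register to

$$\sum_\sigma\min\big(\chi_\sigma,\ {\rm sat}(r_\sigma)\big),$$

where $r_\sigma$ is the affine expression that $U$ prescribes for that register in case $\sigma$. If the registers encode a configuration and $b\in\{0,1\}$, then one $\chi_\sigma$ is 1 and the others are 0, so this performs a step of $U$. With primes denoting new values, set

$$x'=4x-2b-1,\qquad \gamma'=\min\big(\gamma,\max(\tfrac12-x,\ x-\tfrac34)\big),\qquad {\rm out}'=\min(\gamma',\ 2\,{\rm acc}'-1).$$

Starting from the initial configuration on $w$, the output after $k\ge1$ steps has three properties.

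1. *For any real $x_0$, a positive output implies acceptance within $k$ steps.* The guard is then positive, so the first $k$ values of $x$ lie outside $[\frac12,\frac34]$. All choice bits were therefore 0 or 1. The registers describe a real run, and ${\rm acc}=1$.
2. *If the choices $b_1,\dots,b_k$ lead to acceptance, then $x_0=\langle b_1\dots b_k0\rangle\in(0,1)$ gives a positive output.* Each of the first $k$ values of $x$ encodes a word of length at least two, and so lies outside $[\frac12,\frac34]$.
3. *If $U$ is deterministic and $x_0=1$, the output is $\frac14$ if $U$ has accepted and $-1$ otherwise.* Here $x$ stays equal to 1 and the guard is $\frac14$.

**Removing constants.** Add a register $\kappa$ that never changes, and multiply every constant term in the updates by $\kappa$, including those inside minima and maxima. The resulting map $\Phi$ is built from linear maps, minima and maxima, so $\Phi(0)=0$. If one step takes the registers $Z$ to $Z'$, then $\Phi(\kappa Z,\kappa)=(\kappa Z',\kappa)$ for all $\kappa\ge0$.

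**Loading the input.** Let $Z_0$ be the initial register vector. We define a map $I(\alpha,\beta)=(\kappa Z_0,\kappa)$ by giving $\kappa$ and the coordinate $\kappa x_0$. All other coordinates are fixed multiples of $\kappa$. Writing $r^+=\max(0,r)$, we use

$$\begin{aligned}
\text{for }M_w^{\rm det}:&\quad \kappa=|\alpha|+|\beta|, && \kappa x_0=\kappa;\\
\text{for }M_w^{\rm nd}:&\quad \kappa=\min(\alpha^+,\beta^+), && \kappa x_0=\min(2\alpha^+,\beta^+)-\kappa .
\end{aligned}$$

Take $\alpha,\beta$ as in Proposition 2. The first loader gives $\kappa>0$ and $x_0=1$ for every $\xi$. The second returns the zero vector unless both of its arguments are positive. When $\alpha<\beta<2\alpha$, it gives $x_0=\beta/\alpha-1$. Since $\beta/\alpha=(1-\xi)/(\varepsilon\xi)$, every $x_0\in(0,1)$ arises from some $\xi\in(0,1)$.

**Forming the network.** Write the map $(Y,u',u)\mapsto\Phi(Y)+I(u',u)$ as a circuit with $\ell\ge3$ layers, in which every gate is a maximum of linear forms in the preceding layer. This uses $\min(r,r')=-\max(-r,-r')$ and padding with copy gates. The same $\ell$ serves for both loaders.

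Make each gate a coordinate of the network, and add a coordinate that stores $u(t-1)$, with $u(-1)=0$. Feed the last layer $Y$ back to the first, and take its out register as the network's output. Then $Y(t)=0$ for $t<\ell$, and

$$Y(t+\ell)=\Phi(Y(t))+I\big(u(t-1),u(t)\big)\qquad(t\ge0).$$

Hence $Y(t_k)=\Phi^k(I(\alpha,\beta))$ for $k\ge0$. For the second loader, $I(0,\alpha)=I(\beta,0)=0$, so $Y$ vanishes at all other times.

By Proposition 2, $\Delta(t_k,\xi)$ is $\varepsilon^{t_k}\kappa$ times the output after $k$ steps when $\kappa>0$, and is zero otherwise. The output after zero steps is negative. Properties 3, 2 and 1 now give (a), (b) and (c), respectively.

The word $w$ enters only through the weight $\langle w\rangle\in[0,1)$ in the loader. Thus $\ell$, $N$ and $W$ can be chosen independently of $w$. □

## 4 Policy Optimization at One Threshold

In this section $B$ is finite, and time is measured on deterministic multitape Turing machines.

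### An Unconditional Lower Bound

**Theorem 1.** *There is a family of unit-cost instances $(M,B)$, with fixed states and actions and $|M|=O(\log B)$, on which no machine running in time $O(B/\log^2B)$ always outputs a first action that is optimal for at least one feasible threshold. The same holds for a first action that is optimal in the Lagrangian subproblem for at least one $\Lambda$. In particular, neither task can be solved in time $B^{1-\delta}|M|^{O(1)}$ for any $\delta>0$.*

*Proof.* By the time hierarchy theorem (Hennie and Stearns 1966), some language $L$ is decidable in time $O(2^n)$ but not in time $O(2^n/n^2)$. Choose a deterministic stack machine $U$ and an integer $c_0$ such that $w\in L$ exactly when $U$ accepts $w$ within $k=c_02^{|w|}$ steps. Map a word $w$ of length $n$ to $M_w^{\rm det}$ with $B=t_k+1=\Theta(2^n)$, written in binary. This takes polynomial time.

By Proposition 3(a), for every $\Lambda$, action $a_{\rm yes}$ is strictly better than $a_{\rm no}$ if $w\in L$, and strictly worse otherwise. A policy attaining $F_M(\Lambda)$ must take the better action with probability 1. By Proposition 1(a), so must every optimal policy at every feasible threshold. A machine as in the statement would therefore decide $L$ in time $O(2^n/n^2)$. □

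The bound covers every exact method in this model, including forward search together with the computation of its heuristic. A logarithmic-cost random access machine can be simulated with quadratic overhead (Cook and Reckhow 1973), so in that model the theorem excludes time $B^{1/2-\delta}|M|^{O(1)}$.

### Shortening the Value Vector

Recursion (1) does not match Theorem 1, because it performs $B$ steps on numbers that may have $\Theta(B)$ digits. Rounding those numbers can change a decision. We instead replace the value vector by a short integer vector that produces the same next $k$ decisions.

We use the following result of Neumaier and Stehlé (2016). For every $\delta>0$, given a basis with $n$-bit entries of a full-rank lattice $\mathcal L\subseteq\mathbb Z^r$, one can find a nonzero lattice vector of Euclidean norm at most $2^r(\det\mathcal L)^{1/r}$ in $n^{1+\delta}r^{O(1)}$ bit operations.

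The next construction is that of Frank and Tardos (1987). We give the proof in order to track its running time.

**Proposition 4 (Compression).** *Given $X\in\mathbb Z^d$ with $n$-bit entries and an integer $K\ge1$, one can compute in time $(n+\log K)^{1+\delta}d^{O(1)}$ a vector $X'\in\mathbb Z^d$, with entries of $O(d^2(d+\log K))$ bits, such that*

$${\rm sign}(h\cdot X')={\rm sign}(h\cdot X)\quad\text{for all }h\in\mathbb Z^d\text{ with }\|h\|_1\le K.$$

*Proof.* Assume $X\ne0$. Put $m=\|X\|_\infty$ and $R=(2^{d+2}K)^{d+1}$. The vectors $\big(qm,\ R(qX-mv)\big)$, with $q\in\mathbb Z$ and $v\in\mathbb Z^d$, form a lattice of determinant $m^{d+1}R^d$. Lattice reduction finds a nonzero one of norm at most $mR/(2K)$. Thus

$$|q|\le R/(2K),\qquad \|qX-mv\|_\infty\le m/(2K).$$

If $q=0$, then $v=0$, which is excluded. We may therefore take $q>0$. Since $v$ is integral, $\|v\|_\infty\le q$.

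Put $\tilde X=qX-mv$. For $\|h\|_1\le K$ we have

$$q\,(h\cdot X)=m\,(h\cdot v)+h\cdot\tilde X,\qquad |h\cdot\tilde X|\le m/2.$$

So $h\cdot X$ has the sign of $h\cdot v$ if that integer is nonzero, and the sign of $h\cdot\tilde X$ otherwise.

If $X_j\in\{0,m,-m\}$, then $\tilde X_j$ is a multiple of $m$ of absolute value less than $m$, and hence is zero. Thus $\tilde X$ has smaller support and smaller norm than $X$. Repeating with $\tilde X$ reaches zero after $r\le d$ rounds and yields vectors $v_1,\dots,v_r$. The sign of $h\cdot X$ is that of the first nonzero $h\cdot v_i$, or zero if there is none. Since $|h\cdot v_i|\le R/2$, the vector $X'=\sum_iR^{r-i}v_i$ has the required signs and size. □

### Complete Algorithm

**Theorem 2.** *Fix $\delta>0$. Let $M$ have costs at most $c_{\max}$, and let $\Lambda$ be a rational number of $n$ bits. The exact value $F_M(\Lambda)$, and a deterministic cost-dependent policy attaining it, can be computed in time*

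$$(B+n)^{1+\delta}\,(|M|+c_{\max})^{O(1)}.$$

*SCC-SSP at the highest feasible threshold can be solved exactly in time $B^{1+\delta}(|M|+c_{\max})^{O(1)}$.*

*Proof.* Subdivide transitions so that all costs are 1. Let $D$ be a common denominator of the probabilities and $q$ the denominator of $\Lambda$. The vector $X_t=qD^t(f(t),1)$ is integral, and (1) takes the form

$$X_{t+1}=H_\rho X_t .$$

Here $\rho$ is the greedy decision rule at $X_t$, with ties broken in a fixed order, and $H_\rho$ is an integer matrix whose rows have 1-norm at most $\Gamma=2D$. The rule $\rho$ is determined by the signs of the integer forms $D\big(T(s,a,\cdot)-T(s,a',\cdot)\big)$, whose 1-norms are also at most $\Gamma$. This iteration is defined for every integer vector.

Algorithm 1 prints the first $k$ rules generated from $X$ and returns the product of their matrices.

> **Algorithm 1: RUN$(X,k)$**
>
> 1. If $k=1$, print the greedy rule $\rho$ at $X$ and return $H_\rho$.
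> 2. Replace $X$ by its compression with $K=\Gamma^k$.
> 3. $H\leftarrow$ RUN$(X,\lfloor k/2\rfloor)$.
> 4. $H'\leftarrow$ RUN$(HX,\lceil k/2\rceil)$.
> 5. Return $H'H$.

**Correctness.** Suppose that $X$ and its compression generate the same first $j<k$ rules. Each comparison for the next rule is then the sign of one integer form, of 1-norm at most $\Gamma^{j+1}\le K$, evaluated at the respective starting vector. By Proposition 4 the next rules agree. Compression therefore preserves the first $k$ rules, and hence their matrix product. Induction on $k$ shows that RUN is correct. The call RUN$(X_0,B)$ prints an optimal policy, and applying the returned matrix to the original $X_0$ gives $F_M(\Lambda)$.

**Complexity.** We suppress factors polynomial in $|M|+c_{\max}$. In a call of length $k$, the compressed vector and the matrices have $O(k)$-bit entries. Every call of length $k$ other than the root therefore receives $O(k)$ bits and spends time $O(k^{1+\delta})$ outside its recursive calls. The root spends $O((B+n)^{1+\delta})$. Summing over the levels of the recursion gives the first bound.

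**The highest threshold.** Every deterministic policy has $P\in D^{-B}\mathbb Z$ and $0\le V\le B$. For $\Lambda=(B+1)D^B$, a deterministic maximizer of $\Lambda P-V$ therefore maximizes $P$ first and minimizes $V$ second. It is optimal at the highest feasible threshold, and $\Lambda$ has $O(B\log 2D)$ bits. Finally, $\Lambda P$ is the least multiple of $B+1$ that is at least $F_M(\Lambda)$, which determines $P$ and $V$. □

**Corollary 1.** *For MDPs with rational data and finite horizon $B$, an optimal first action can be found in time $B^{1+\delta}|M|^{O(1)}$ for every $\delta>0$, and in time $B^{1-\delta}|M|^{O(1)}$ for no $\delta>0$.*

*Proof.* With $\xi=0$, recursion (1) is finite-horizon value iteration with reward 1 per step at $g$, so Theorem 1 applies. In the proof of Theorem 2, general rewards and a discount factor change the matrices and comparison forms, but these remain integral after scaling, with $\log\Gamma$ polynomial in $|M|$. □

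## 5 Comparing Pareto Fronts

**Definition 2 (Front comparison).** *Given $M$, $M'$ and a budget $B$, decide whether $E_M(p)<E_{M'}(p)$ for some $p\in(0,1]$.*

When $M'$ is $M$ with one action removed, this asks whether that action is needed anywhere on the front.

**Theorem 3.** *Front comparison is*

1. *NP-complete when $B$ is written in unary;*
2. *NEXPTIME-complete when $B$ is written in binary;*
3. *undecidable when $B=\infty$.*

*Each lower bound holds for unit costs and a fixed number of states and actions, with $M'$ obtained from $M$ by removing one action at the initial state.*

*Proof.* **Membership.** Let $B$ be finite. Let $\mathcal K$ consist of the pairs $(\tau P',\ \tau V'+\eta)$, where $(P',V')$ is achievable in $M'$, $\tau\in[0,1]$ and $\eta\ge0$. This set is convex and contains $(0,0)$. For $P>0$,

$$(P,V)\in\mathcal K\iff E_{M'}(P)\le V/P.\tag{3}$$

Suppose that $E_M(p)<E_{M'}(p)$, and let $(P,V)$ be optimal in $M$ at $p$. Then $E_{M'}(P)\ge E_{M'}(p)>V/P$, so $(P,V)\notin\mathcal K$. By convexity, some deterministic cost-dependent policy of $M$ also has its pair outside $\mathcal K$. Conversely, any such policy has $P>0$, and by (3) it witnesses a positive answer at $p=P$.

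We guess this policy and compute its pair $(P,V)$. We then check that no policy of $M'$ satisfies both $P'\ge P$ and $V'\le(V/P)P'$. This is a linear feasibility problem in the occupation measures of the augmented MDP of $M'$. The total time is polynomial in $|M|+|M'|+B$, which gives both upper bounds.

**Hardness with a budget.** Fix a stack machine $U$. Let $M=M_w^{\rm nd}$, let $M'$ be $M$ without $a_{\rm yes}$, and let $B=t_k+1$. Then

$$F_{M'}(B+\xi)=f_o(B-1),\qquad F_M(B+\xi)=f_o(B-1)+\Delta(B-1,\xi)^+.\tag{4}$$

If $U$ accepts $w$ within $k$ steps, Proposition 3(b) makes the last term positive for some $\xi\in(0,1)$. All values in (1) are non-negative for such $\xi$. By Proposition 1(b), the answer is positive.

Otherwise, Proposition 3(c) shows that the last term vanishes for every real $\xi$. By Proposition 1(c), the fronts coincide.

Taking $U$ for an NP-complete language, with $k$ polynomial in $|w|$, proves the first lower bound. Taking $U$ for a NEXPTIME-complete language, with $k$ exponential, proves the second.

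**Undecidability without a budget.** Let $U$ accept the halting set. Define $M$ and $M'$ as before, and give every non-terminal state of both an additional unit-cost *give-up* action that leads to $\bot$.

Write $\Lambda\ge1$ as $n+\xi$, with $n\ge1$ an integer and $\xi\in[0,1)$. Reaching the goal after more than $n$ steps has negative payoff $\Lambda-C$, so it is optimal to give up after $n$ steps. Giving up earlier never helps, because the values in (1) are non-negative. Hence $F_M(\Lambda)$ and $F_{M'}(\Lambda)$ are given by (4) with $n$ in place of $B$. For $\Lambda<1$, both are zero.

If $U$ accepts $w$, say within $k$ steps, take $n=t_k+1$. Propositions 3(b) and 1(b) show that the answer is positive.

If $U$ does not accept $w$, then $F_M=F_{M'}$ by Proposition 3(c). To apply Proposition 1(c), we check compactness. Every entry of $\nu$ and of (2) is at least $1/(2N)$, so the time to reach $\{g,\bot\}$ has a geometric tail, uniformly over policies. The policies form a countable product of simplices, which is compact. On this space $P^\pi$ and $V^\pi$ are uniform limits of continuous finite-horizon truncations. Both achievable sets are therefore compact, and the fronts coincide.

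The answer is thus positive exactly when $w$ belongs to the halting set. □

**Discussion.** For a single threshold, SCC-SSP is solvable in time polynomial in the input size and $B$. By Theorem 3, this guarantee does not extend to exact comparison of fronts unless P = NP. Without a budget, the integer part of the multiplier selects the length of the simulated computation and its fractional part selects the choice bits. A single front then reflects all finite runs of the machine. This separates conditional cost from multiple reachability objectives, whose fronts can always be compared.

## 6 Conclusion and Future Work

We showed that exact SCC-SSP planning needs nearly linear time in the budget on multitape Turing machines, at every feasible threshold. With unary costs, this exponent is attained for the Lagrangian subproblem and for the highest feasible threshold. Exact comparison of fronts is NP-complete or NEXPTIME-complete with a budget, depending on its encoding, and undecidable without one.

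Our algorithm does not cover a prescribed interior threshold, where the multiplier must also be found, and it is not polynomial in the length of binary costs. We leave the exponent open in both cases, as well as on random access machines. The value differences in our constructions are exponentially small in the length of the simulated computation, so the lower bounds do not exclude fast approximation.

## References

Adachi, A.; Iwata, S.; and Kasai, T. 1984. Some Combinatorial Game Problems Require $\Omega(n^k)$ Time. *Journal of the ACM*, 31(2).

Baier, C.; Klein, J.; Klüppelholz, S.; and Wunderlich, S. 2017. Maximizing the Conditional Expected Reward for Reaching the Goal. In *Proceedings of TACAS*.

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the Complexity of Value Iteration. In *Proceedings of ICALP*.

Bournez, O.; Cohen, J.; and Wurm, A. 2026. Iterated Narrow Networks: Turing Completeness at Width 4 on Convex Input Spaces and the Complexity of Verification. arXiv:2611.02840.

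Cook, S. A.; and Reckhow, R. A. 1973. Time Bounded Random Access Machines. *Journal of Computer and System Sciences*, 7(4).

Etessami, K.; Kwiatkowska, M.; Vardi, M. Y.; and Yannakakis, M. 2008. Multi-Objective Model Checking of Markov Decision Processes. *Logical Methods in Computer Science*, 4(4).

Frank, A.; and Tardos, É. 1987. An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica*, 7(1).

Haase, C.; and Kiefer, S. 2015. The Odds of Staying on Budget. In *Proceedings of ICALP*.

Hennie, F. C.; and Stearns, R. E. 1966. Two-Tape Simulation of Multitape Turing Machines. *Journal of the ACM*, 13(4).

Neumaier, A.; and Stehlé, D. 2016. Faster LLL-type Reduction of Lattice Bases. In *Proceedings of ISSAC*.

Piribauer, J.; and Baier, C. 2024. Positivity-Hardness Results on Markov Decision Processes. *TheoretiCS*, 3.

Roche, M.; Watanabe, Y.; and Chanel, C. P. C. 2026. Minimizing Conditional Cost with Goal-Reachability Guarantee in Stochastic Shortest Paths with Dead-Ends. In *Proceedings of SoCS*.

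Schönhage, A. 1971. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1.

Siegelmann, H. T.; and Sontag, E. D. 1995. On the Computational Power of Neural Nets. *Journal of Computer and System Sciences*, 50(1).

Teichteil-Königsbuch, F. 2012. Stochastic Safest and Shortest Path Problems. In *Proceedings of AAAI*.
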